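# Directional Derivatives of Value Functions under Hölder Error Bounds: Sharp Exponents and Exact Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider parametric nonlinear programs with $C^2$ data and uniformly bounded solution sets that satisfy the strong second-order sufficient condition in a given direction. We replace constant rank assumptions by a directional Hölder error bound of order $\gamma$. The classical formula for the first directional derivative of the value function holds if $\gamma>1/2$, and the classical formula for the second one holds if $\gamma>2/3$. For $C^{3,1}$ constraints, a finite second derivative exists whenever $\gamma>1/2$, and it is given by a new formula containing third derivatives of the constraints. Both exponents are sharp, and $C^{3,1}$ cannot be replaced by $C^3$. We also find conditions on the constraints that are necessary and sufficient for the classical formulas to hold, with finite values, for all objectives of this class having a given unique minimizer.

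**Keywords** Nonlinear programming · Value function · Hölder error bound · Constraint qualifications · Directional derivatives

**Mathematics Subject Classification** 90C31 · 90C30 · 49J52

## 1 Introduction

The response of an optimal value to a change of parameters is described by the directional derivatives of the value function. In the approach of Demyanov [1], one first differentiates the feasible set mapping and then minimizes over its derivatives. The scope of the resulting formulas depends on the regularity required of the constraints.

The classical first- and second-order formulas are due to Shapiro [2] and to Auslender and Cominetti [3]. They combine a strong second-order sufficient condition, $SSOSC_{\bar x}$, with the Mangasarian–Fromovitz condition or its directional version [4]; see also [5]. Results under error bounds and constant rank conditions can be found in [6–8]. Bondarevsky, Leschov and Minchenko [9] introduced the relaxed directional Mangasarian–Fromovitz condition $RMF_{\bar x}$. Under $RMF_{\bar x}$ and $SSOSC_{\bar x}$ they computed the first derivative and the lower second derivative [9, Theorem 4.1]. For the existence of the second derivative they needed a stronger, uniform rank condition [9, Theorem 4.2].

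More recently, Bai and Ye [10] obtained first-order estimates under directional Robinson stability; see also [11] for directional subdifferentials. Second-order tangent sets have been computed under metric subregularity [12, 13], and weak constant rank conditions are known to allow a reduction to Mangasarian–Fromovitz systems [14]. These regularity conditions provide error bounds that are linear in the constraint violation. Outside this setting, sensitivity has been studied under relaxed qualifications of 2-regularity type [15]. The exponents $1/2$ and $2/3$ appear in the work of Yang and Meng [16] and Meng and Yang [17], who derive optimality conditions from lower-order exact penalties. In [17], the exponent $2/3$ is treated by a third-order Taylor expansion.

In this paper we keep $SSOSC_{\bar x}$ and the uniform boundedness of solutions, and we determine how much regularity of the constraints is needed. We use an error bound of order $\gamma$ in the parameter and the variable jointly. The condition $RMF_{\bar x}$ implies it with $\gamma=1$. For $C^2$ data, the classical first-order formula holds if $\gamma>1/2$, and the classical second-order formula holds if $\gamma>2/3$. For $1/2<\gamma\le2/3$ the latter formula can be false. Nevertheless, if the constraints are of class $C^{3,1}$, the second derivative exists and is finite, and we compute it. Examples show that both thresholds are sharp and that $C^3$ constraints do not suffice for the last result.

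We also introduce two *vertex conditions*. They are necessary and sufficient for the classical formulas to hold, with finite values, for every objective that has a given unique minimizer and satisfies the two assumptions above. This is an analogue, for sensitivity analysis, of the theorem of Gould and Tolle [18] on Lagrange multipliers.

Section 2 introduces the error bound and treats the first derivative of the feasible set mapping. Section 3 computes its second derivative. Section 4 contains the results on the value function (Theorems 4.1–4.3) and the examples of sharpness.

## 2 Directional Hölder Error Bound

For $x\in\mathbb R^n$, let $P(x)$ be the problem of minimizing $f(x,y)$ over
$$F(x)=\{y\in\mathbb R^m:\ h_i(x,y)\le0,\ i\in I\}.$$
Here $I$ is finite, and $f$, $h_i$ are of class $C^2$. An equality constraint is written as two opposite inequalities, which changes none of the conditions or formulas below. The optimal value and the solution set of $P(x)$ are denoted by $\varphi(x)$ and $\omega(x)$.

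Fix $x^0$ and $\bar x\ne0$, and put $x_t=x^0+t\bar x$, $F_t=F(x_t)$. As in [9], all results about $\varphi$ use the following assumption.

**(A)** For small $t\ge0$, the sets $\omega(x_t)$ are nonempty and lie in a fixed bounded set.

For $y^0\in F(x^0)$ we write $z^0=(x^0,y^0)$, $\bar z=(\bar x,\bar y)$ and $I(z^0)=\{i:h_i(z^0)=0\}$. Put $\ell_i(\bar y)=\langle\nabla h_i(z^0),\bar z\rangle$ and
$$\Gamma=\{\bar y:\ \ell_i(\bar y)\le0,\ i\in I(z^0)\},\qquad DF=\{\bar y:\ d(y^0+t\bar y,F_t)=o(t)\}.$$
The dependence of these objects on $z^0$ and $\bar x$ is suppressed. Clearly $DF\subset\Gamma$. The letter $c$ denotes positive constants that may change from line to line.

We use three facts about linear inequalities [19, 20].

- *Hoffman's lemma.* For a matrix $A$ there is $H$ such that $d(v,\{w:Aw\le b\})\le H\,|(Av-b)_+|$ for all $v$ and all $b$ for which the set is nonempty.
- *Closedness.* The set of those $b$ for which $Aw\le b$ is solvable is closed.
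- *Minimal faces.* Every nonempty face of $\{w:Aw\le b\}$ contains a minimal nonempty face. A minimal face has the form $\{w:(Aw)_i=b_i,\ i\in J\}$ for some index set $J$.

Finally, let
$$r(t,y)=\max\{0,\ h_i(x_t,y)\ (i\in I)\},\qquad C=\{(t,y):\ t\ge0,\ y\in F_t\}.$$

**Definition 2.1** Let $0<\gamma\le1$. The *error bound of order $\gamma$ in the direction $\bar x$* ($EB^\gamma_{\bar x}$) holds at $z^0$ if $\Gamma\neq\varnothing$ and for every $M>0$ there are $\kappa,\delta>0$ such that
$$d((t,y),C)\le\kappa\, r(t,y)^\gamma\qquad\text{for }0<t\le\delta,\ |y-y^0|\le Mt.$$

The condition becomes weaker as $\gamma$ decreases. Recall from [9] that $RMF_{\bar x}$ holds at $z^0$ if $\Gamma\ne\varnothing$ and the family
$$(\langle\nabla_xh_i(z),\bar x\rangle,\ \nabla_yh_i(z)),\qquad i\in I(z^0)\text{ with }\ell_i\equiv0\text{ on }\Gamma,$$
has constant rank near $z^0$. The next observation is contained in the proof of [9, Lemma 3.2].

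**Lemma 2.1** *$RMF_{\bar x}$ implies $EB^1_{\bar x}$.*

*Proof* By [21, 22], a $C^2$ inequality system has a local error bound of order one at a solution under the following condition: the active constraints whose linearizations vanish on the whole linearized cone have gradients of locally constant rank. Apply this to the system $-t\le0$, $h_i(x_t,y)\le0$ at $(0,y^0)$. Since $\Gamma\ne\varnothing$, its linearized cone is the closed cone generated by $\{1\}\times\Gamma$. The gradients in question are therefore those listed in $RMF_{\bar x}$. □

**Example 2.1** Let $n=m=1$, $z^0=0$, $\bar x=1$, and
$$h_1=y,\qquad h_2=x\,(y+\theta(x)).$$
Assume that $x\theta(x)$ is $C^2$ and that $t^b\le\theta(t)\le3t^b$ for $t\ge0$, where $b\ge1$. Then $F_t=\,]-\infty,-\theta(t)]$ and $\Gamma=\,]-\infty,0]$.

Let $e=y+\theta(t)>0$, so that $e=d(y,F_t)$. If $e\ge2\theta(t)$, then $r\ge y\ge e/2$. Otherwise $e\le6t^b$, and $r\ge te\ge6^{-1/b}e^{1+1/b}$. Hence $EB^\gamma_{\bar x}$ holds with $\gamma=b/(b+1)$.

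For $\theta(x)=x^3$ this gives $\gamma=3/4$. However, $r(t,0)=t^4$ and $d((t,0),C)\ge t^3/8$ for small $t$. Thus $EB^1_{\bar x}$ fails, and so do $RMF_{\bar x}$, directional Robinson stability, and metric subregularity of the system defining $C$.

In Definition 2.1 the nearest point of $C$ may have a different value of $t$. We first remove this freedom, using the classical construction of a path by successive approximate midpoints. Let $u^0=(0,y^0)$, let $t(a)$ be the first coordinate of $a\in\mathbb R\times\mathbb R^m$, and consider the closed convex cones $S_K=\{a:|a|\le K\,t(a)\}$.

**Lemma 2.2** *Let $EB^\gamma_{\bar x}$ hold with $\gamma>1/2$. For every $K\ge1$ there is $\delta>0$ with the following property. Suppose that $a,b\in C$, $t(a)<t(b)\le\delta$, $a-u^0\in S_K$ and $b-a\in S_K$. Then for each $t\in[t(a),t(b)]$ there is $p\in C$ with $t(p)=t$, $p-a\in S_{2K}$ and $b-p\in S_{2K}$.*

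*Proof* Start from $a_0=a$, $b_0=b$, $K_0=K$. We construct $a_j,b_j\in C$ and $K_j\in[K,2K]$ such that
$$t(a_j)\le t\le t(b_j),\qquad 0<\tau_j:=t(b_j)-t(a_j)\le(2/3)^j\delta,$$
$$b_j-a_j\in S_{K_j},\qquad a_j-a\in S_{2K},\qquad b-b_j\in S_{2K}.$$
The midpoint $\mu$ of $a_j$ and $b_j$ lies in $u^0+S_{2K}$. By Taylor's formula, $r(\mu)\le c|b_j-a_j|^2\le c\tau_j^2$. Hence there is $\mu'\in C$ with
$$|\mu'-\mu|\le\varepsilon_j\tau_j/2,\qquad\varepsilon_j:=c_K\big((2/3)^j\delta\big)^{2\gamma-1},$$
where $c_K$ does not depend on $j$, on the points, or on small $\delta$. Choose $\delta$ so small that $\varepsilon_0\le1/3$ and $\prod_j(1+\varepsilon_j)/(1-\varepsilon_j)\le2$.

The vectors $\mu'-a_j$ and $b_j-\mu'$ have norm at most $(K_j+\varepsilon_j)\tau_j/2$. Their first coordinates lie between $(1-\varepsilon_j)\tau_j/2$ and $2\tau_j/3$. So both belong to $S_{K_{j+1}}$, where $K_{j+1}=K_j(1+\varepsilon_j)/(1-\varepsilon_j)\le2K$. Let $(a_{j+1},b_{j+1})$ be one of the pairs $(a_j,\mu')$, $(\mu',b_j)$ whose first coordinates enclose $t$. All the required properties persist.

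Since $|a_{j+1}-a_j|\le2K\tau_j$ and $|b_j-a_j|\le2K\tau_j$, the two sequences have a common limit $p$. It has the stated properties because $C$ and $S_{2K}$ are closed. □

**Lemma 2.3** *Let $EB^\gamma_{\bar x}$ hold with $\gamma>1/2$. For every $M>0$ there are $\kappa,\delta>0$ such that*
$$d(y,F_t)\le\kappa\,r(t,y)^\gamma\qquad\text{for }0<t\le\delta,\ |y-y^0|\le Mt.\tag{1}$$

*Proof* Fix $\bar y\in\Gamma$. Since $r(2t,y^0+2t\bar y)=O(t^2)$ and $2\gamma>1$, there is $b\in C$ with $b=u^0+2t(1,\bar y)+o(t)$. Lemma 2.2 for the pair $(u^0,b)$ gives $d(y^0,F_t)=O(t)$.

Let $a$ be a point of $C$ nearest to $(t,y)$, and let $\rho$ be the distance between them. It suffices to prove $d(y,F_t)\le c\rho$. If $\rho\ge t/2$, this follows from $d(y,F_t)=O(t)$.

Otherwise $t/2\le t(a)\le3t/2$. For small $t$, the vectors $a-u^0$ and $b-a$ then lie in a cone $S_K$ depending only on $M$ and $\bar y$. Apply Lemma 2.2 to $(a,b)$ if $t(a)\le t$, and to $(u^0,a)$ if $t(a)>t$. We obtain $p\in C$ with $t(p)=t$ and $|p-a|\le2K|t-t(a)|\le2K\rho$. Thus $d(y,F_t)\le(2K+1)\rho$. □

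The next theorem shows that the Hölder bound improves itself to a linear bound with a small additive error.

**Theorem 2.1** *Let $EB^\gamma_{\bar x}$ hold at $z^0$ with $1/2<\gamma<1$, and put $\beta=\gamma/(1-\gamma)$. Then $DF=\Gamma\ne\varnothing$. Moreover, for every $M>0$ there are $c,\delta>0$ such that*
$$d(y,F_t)\le c\,\big(r(t,y)+t^\beta\big)\qquad\text{for }0<t\le\delta,\ |y-y^0|\le Mt.\tag{2}$$

*Proof* For $\bar y\in\Gamma$, estimate (1) gives $d(y^0+t\bar y,F_t)=O(t^{2\gamma})=o(t)$. This proves the first assertion.

Let $p$ be a point of $F_t$ nearest to $y$. Then $\rho:=|y-p|=O(t)$. Consider the polyhedron
$$\Pi=\{w:\ h_i(x_t,p)+\langle\nabla_yh_i(z^0),w-p\rangle\le0,\ i\in I\}.$$
It contains $p$, and its matrix does not depend on $t$ or $y$. On the ball $|w-p|\le\rho$, its defining functions differ from $h_i(x_t,w)$ by at most $ct\rho$.

Let $w$ be the projection of $y$ onto $\Pi$. Since projections onto convex sets are nonexpansive, $|w-p|\le\rho$. Hence $|w-y^0|=O(t)$ and $r(t,w)\le ct\rho$. Hoffman's lemma gives $|y-w|\le c(r(t,y)+t\rho)$. Applying (1) to $w$, we get
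$$\rho\le|y-w|+d(w,F_t)\le c\big(r(t,y)+t\rho+(t\rho)^\gamma\big).$$
For small $t$ we have $ct\rho\le\rho/3$. By Young's inequality, $c(t\rho)^\gamma\le\rho/3+c't^\beta$. This proves (2). □

The first-order formula for $\varphi$ requires less than $DF=\Gamma$.

**Definition 2.2** The *vertex condition* $VC_{\bar x}$ holds at $z^0$ if $\Gamma\ne\varnothing$ and, for each minimal face $G$ of $\Gamma$, there are points $y(t)\in F_t$, defined for all small $t>0$, such that
$$y(t)-y^0=o(\sqrt t),\qquad d\big(t^{-1}(y(t)-y^0),G\big)\to0 .$$

If $\Gamma$ contains no line, this says that its vertices belong to $DF$. In all cases, $DF=\Gamma\ne\varnothing$ implies $VC_{\bar x}$.

## 3 Second-Order Derivatives of the Feasible Set Mapping

For $\bar y\in\Gamma$, put $I^2(\bar y)=\{i\in I(z^0):\ell_i(\bar y)=0\}$ and
$$q_i(\bar y,v)=\langle\nabla_yh_i(z^0),v\rangle+\tfrac12\langle\bar z,\nabla^2h_i(z^0)\bar z\rangle,$$
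$$\Gamma^2(\bar y)=\{\bar v:\ q_i(\bar y,\bar v)\le0,\ i\in I^2(\bar y)\},$$
$$D^2F(\bar y)=\{\bar v:\ d(y^0+t\bar y+t^2\bar v,F_t)=o(t^2)\}.$$
If $tv(t)\to0$, Taylor's formula gives, for $i\in I(z^0)$,
$$h_i(x_t,y^0+t\bar y+t^2v(t))=t\ell_i(\bar y)+t^2q_i(\bar y,v(t))+o(t^2).\tag{3}$$
In particular, $D^2F(\bar y)\subset\Gamma^2(\bar y)$.

**Theorem 3.1** *Let $EB^\gamma_{\bar x}$ hold at $z^0$, and let $\bar y\in\Gamma$. If $\gamma>1/2$, then $\Gamma^2(\bar y)\ne\varnothing$. If $\gamma>2/3$, then $D^2F(\bar y)=\Gamma^2(\bar y)$.*

*Proof* Decreasing $\gamma$ if necessary, assume $\gamma<1$. By Theorem 2.1 there are points $y^0+t\bar y+t^2v(t)\in F_t$ with $tv(t)\to0$. By (3), $q_i(\bar y,v(t))\le o(1)$ for $i\in I^2(\bar y)$. The closedness property gives $\Gamma^2(\bar y)\ne\varnothing$.

For $\bar v\in\Gamma^2(\bar y)$, formula (3) gives $r(t,y^0+t\bar y+t^2\bar v)=o(t^2)$. If $\gamma>2/3$, then $\beta>2$, and (2) shows that $\bar v\in D^2F(\bar y)$. □

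**Definition 3.1** The *second-order vertex condition* $VC^2_{\bar x}$ holds at $z^0$ if $\Gamma\ne\varnothing$ and the following two requirements are met.

(a) Each minimal face of $\Gamma$ contains a point $\bar y$ with $\Gamma^2(\bar y)\neq\varnothing$.

(b) If $\bar y\in\Gamma$ and $G$ is a minimal face of $\Gamma^2(\bar y)\ne\varnothing$, then for all small $t>0$ there are points $y^0+t\bar y+t^2v(t)\in F_t$ with $tv(t)\to0$ and $d(v(t),G)\to0$.

It is immediate that $VC^2_{\bar x}$ implies $VC_{\bar x}$. By Theorem 3.1, $EB^\gamma_{\bar x}$ with $\gamma>2/3$ implies $VC^2_{\bar x}$.

**Example 3.1** Let $F(x)=\{y\in\mathbb R:y^2=x^3\}$, $z^0=0$, $\bar x=1$. Then $\Gamma=\Gamma^2(0)=\mathbb R$, and $\Gamma^2(\bar y)=\varnothing$ for $\bar y\ne0$. The arc $y(t)=t^{3/2}$ shows that $VC^2_{\bar x}$ holds, although $DF=\{0\}$ and $D^2F(0)=\varnothing$.

We now turn to the full range $\gamma>1/2$. For the rest of this section the functions $h_i$ are of class $C^{3,1}$, that is, their third derivatives are locally Lipschitz. Put
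$$g_i(\bar y,v)=\langle\bar z,\nabla^2h_i(z^0)(0,v)\rangle+\tfrac16\nabla^3h_i(z^0)[\bar z,\bar z,\bar z].$$
For $i\in I(z^0)$, uniformly for bounded $\bar y$ and bounded $tv$, we have
$$h_i(x_t,y^0+t\bar y+t^2v)=t\ell_i(\bar y)+t^2q_i(\bar y,v)+t^3g_i(\bar y,v)+O\big(t^4(1+|v|)^2\big).\tag{4}$$

Let $\widetilde\Gamma^2(\bar y)$ be the set of those $\bar v\in\Gamma^2(\bar y)$ for which there is $\bar u\in\mathbb R^m$ with
$$\langle\nabla_yh_i(z^0),\bar u\rangle+g_i(\bar y,\bar v)\le0\quad\text{for all }i\in I^2(\bar y)\text{ such that }q_i(\bar y,\bar v)=0.\tag{5}$$
Denote by $\Lambda_0$ the cone of singular multipliers: vectors $\lambda\ge0$ supported in $I(z^0)$ with $\sum_i\lambda_i\nabla_yh_i(z^0)=0$. By Farkas' lemma, for $\bar v\in\Gamma^2(\bar y)$ system (5) is solvable iff
$$\sum_i\lambda_ig_i(\bar y,\bar v)\le0\quad\text{for all }\lambda\in\Lambda_0\text{ with }\sum_i\lambda_i\ell_i(\bar y)=\sum_i\lambda_iq_i(\bar y,0)=0.$$
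Thus $\widetilde\Gamma^2(\bar y)$ is a polyhedron determined by the derivatives of the constraints at $z^0$.

**Lemma 3.1** *Let $\bar y\in\Gamma$, $t_j\downarrow0$, $v_j\to\bar v$ and $y^0+t_j\bar y+t_j^2v_j\in F_{t_j}$. Then $\bar v\in\widetilde\Gamma^2(\bar y)$.*

*Proof* By (4), $q_i(\bar y,v_j)+t_jg_i(\bar y,v_j)\le O(t_j^2)$ for $i\in I^2(\bar y)$. Hence $\bar v\in\Gamma^2(\bar y)$. If also $q_i(\bar y,\bar v)=0$, division by $t_j$ gives
$$\langle\nabla_yh_i(z^0),(v_j-\bar v)/t_j\rangle+g_i(\bar y,\bar v)\le o(1).$$
By the closedness property, (5) is solvable. □

The following lemma is the main step. It says that a feasible point at a *single* parameter value determines an element of $\widetilde\Gamma^2(\bar y)$, with an error that is uniform in $\bar y$.

**Lemma 3.2** *Let $EB^\gamma_{\bar x}$ hold with $\gamma>1/2$. For every $M>0$ there are $c,\delta>0$ with the following property. If*
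$$\bar y\in\Gamma,\quad|\bar y|\le M,\quad0<\tau\le\delta,\quad\tau(1+|v|)\le1,\quad y^0+\tau\bar y+\tau^2v\in F_\tau,$$
*then there is $\bar v\in\widetilde\Gamma^2(\bar y)$ with $|\bar v-v|\le c\,(1+|v|)\,\tau^{2\gamma-1}$.*

*Proof* We omit the argument $\bar y$ of $\ell_i,q_i,g_i$. The index $i$ runs over $I(z^0)$, since the other constraints are strictly satisfied at all points considered when $\delta$ is small. Constants do not depend on $\bar y$, $\tau$ or $v$. Put $N=1+|v|$.

*Step 1.* For small $\delta$, the linear system
$$\ell_i/\tau+q_i(w)\le0\tag{6}$$
has a solution $w$. By Farkas' lemma, it suffices to check that $\sum_i\lambda_i(\ell_i/\tau+q_i(0))\le0$ for each of finitely many generators $\lambda$ of $\Lambda_0$.

The number $\sum_i\lambda_i\ell_i=\sum_i\lambda_i\langle\nabla_xh_i(z^0),\bar x\rangle$ is nonpositive and independent of $\bar y$. If it is negative, the required inequality holds for small $\tau$, uniformly for $|\bar y|\le M$. If it is zero, then $\lambda$ is supported in $I^2(\bar y)$. By Theorem 3.1 there is $w'\in\Gamma^2(\bar y)$, and $\sum_i\lambda_iq_i(0)=\sum_i\lambda_iq_i(w')\le0$.

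*Step 2.* We pass from $\tau$ to $t=\tau/2$. By feasibility and (4),
$$\ell_i/\tau+q_i(v)+\tau g_i(v)\le c\tau^2N^2.\tag{7}$$
Since $|g_i(v)|\le cN$ and $\tau N\le1$, the vector $v$ violates (6) by at most $c\tau N$. Hoffman's lemma gives a solution $w$ of (6) with $|w-v|\le c\tau N$.

Put $\hat v=(v+w)/2$. As $q_i$ is affine,
$$\begin{aligned}\frac{\ell_i}t+q_i(\hat v)+tg_i(\hat v)={}&\frac{\ell_i}\tau+\frac12\Big[\frac{\ell_i}\tau+q_i(w)\Big]\\&+\frac12\Big[\frac{\ell_i}\tau+q_i(v)+\tau g_i(v)\Big]+\frac\tau2\big[g_i(\hat v)-g_i(v)\big].\end{aligned}$$
The first two terms on the right are nonpositive. The third is at most $c\tau^2N^2$ by (7), and the last is at most $c\tau^2N$. By (4), $r(t,y^0+t\bar y+t^2\hat v)\le c\tau^4N^2$.

Now (1) gives $v'$ with $y^0+t\bar y+t^2v'\in F_t$ and
$$|v'-\hat v|\le c\tau^{-2}(\tau^4N^2)^\gamma=cN(\tau^2N)^{2\gamma-1}\le cN\tau^{2\gamma-1}.$$
Since $|\hat v-v|\le c\tau N$ and $2\gamma-1\le1$, we obtain $|v'-v|\le cN\tau^{2\gamma-1}$.

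*Step 3.* Repeat Step 2 with $\tau_j=2^{-j}\tau$, starting from $v_0=v$, and put $N_j=1+|v_j|$. Then
$$|v_{j+1}-v_j|\le cN_j\tau_j^{2\gamma-1},\qquad N_{j+1}\le N_j(1+c\tau_j^{2\gamma-1}).$$
Choose $\delta$ so that $\prod_j(1+c\tau_j^{2\gamma-1})\le2$. Then $N_j\le2N$ and $\tau_jN_j\le1$ at every stage, so the construction continues indefinitely. The sequence $v_j$ converges to a vector $\bar v$ with $|\bar v-v|\le cN\tau^{2\gamma-1}$. By Lemma 3.1, $\bar v\in\widetilde\Gamma^2(\bar y)$. □

**Theorem 3.2** *Let the functions $h_i$ be of class $C^{3,1}$, and let $EB^\gamma_{\bar x}$ hold at $z^0$ with $\gamma>1/2$. Then $D^2F(\bar y)=\widetilde\Gamma^2(\bar y)\ne\varnothing$ for every $\bar y\in\Gamma$.*

*Proof* Lemma 3.1 gives $D^2F(\bar y)\subset\widetilde\Gamma^2(\bar y)$. Conversely, let $\bar v\in\widetilde\Gamma^2(\bar y)$, and let $\bar u$ solve (5). Formula (4) with $v=\bar v+t\bar u$ shows that
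$$r(t,y^0+t\bar y+t^2\bar v+t^3\bar u)=O(t^4).$$
By (1), the distance from this point to $F_t$ is $O(t^{4\gamma})=o(t^2)$. Hence $\bar v\in D^2F(\bar y)$.

Finally, $\bar y\in DF$ by Theorem 2.1. So the hypotheses of Lemma 3.2 are met by some $\tau$ and $v$, and $\widetilde\Gamma^2(\bar y)\ne\varnothing$. □

## 4 Directional Derivatives of the Value Function

We return to $C^2$ data and assume (A). The derivatives under study are
$$\varphi'(x^0;\bar x)=\lim_{t\downarrow0}\frac{\varphi(x_t)-\varphi(x^0)}t,\qquad\varphi''(x^0;\bar x)=\lim_{t\downarrow0}\frac{\varphi(x_t)-\varphi(x^0)-t\varphi'(x^0;\bar x)}{t^2/2}.$$
The lower and upper limits of the second quotient are denoted by $D^2_+\varphi$ and $D^{+2}\varphi$.

Let $L(z,\lambda)=f(z)+\sum_i\lambda_ih_i(z)$. For $y^0\in\omega(x^0)$, let $\Lambda$ be the set of $\lambda\ge0$ supported in $I(z^0)$ with $\nabla_yL(z^0,\lambda)=0$. If $\Gamma$ and $\Lambda$ are nonempty, linear programming duality gives
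$$\nu(y^0):=\min_{\bar y\in\Gamma}\langle\nabla f(z^0),\bar z\rangle=\max_{\lambda\in\Lambda}\langle\nabla_xL(z^0,\lambda),\bar x\rangle.$$
Let $\Gamma^*$ and $\Lambda^2$ be the solution sets of these two problems, and put
$$\Phi(\bar y,v)=\langle\nabla_yf(z^0),v\rangle+\tfrac12\langle\bar z,\nabla^2f(z^0)\bar z\rangle.$$
For $\bar y\in\Gamma^*$, the set $\Lambda^2$ consists exactly of the multipliers supported in $I^2(\bar y)$. A second use of duality gives (cf. [3])
$$Q(y^0,\bar y):=\inf_{\bar v\in\Gamma^2(\bar y)}2\Phi(\bar y,\bar v)=\sup_{\lambda\in\Lambda^2}\langle\bar z,\nabla^2L(z^0,\lambda)\bar z\rangle\in\,]-\infty,+\infty].$$
This value is finite iff $\Gamma^2(\bar y)\neq\varnothing$, and then the infimum is attained. As in (3), $tv(t)\to0$ implies
$$f(x_t,y^0+t\bar y+t^2v(t))=f(z^0)+t\langle\nabla f(z^0),\bar z\rangle+t^2\Phi(\bar y,v(t))+o(t^2),\tag{8}$$
uniformly for bounded $\bar y$.

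Let $D$ be the cone of those $d$ for which $\langle\nabla_yf(z^0),d\rangle\le0$ and $\langle\nabla_yh_i(z^0),d\rangle\le0$, $i\in I(z^0)$. Following [2], $SSOSC_{\bar x}$ holds at $z^0$ if $\Lambda\ne\varnothing$ and
$$\sup_{\lambda\in\Lambda^2}\langle d,\nabla^2_{yy}L(z^0,\lambda)d\rangle>0\qquad\text{for all }d\in D\setminus\{0\}.$$
The following lower estimate goes back to [2, 3]. We include the proof to show that it needs no constraint qualification.

**Lemma 4.1** *Let $y^0\in\omega(x^0)$ and $\Gamma\ne\varnothing$, and let $SSOSC_{\bar x}$ hold at $z^0$. Let $t_k\downarrow0$, $y^k\in F_{t_k}$, $y^k\to y^0$, and*
$$\Delta_k=f(x_{t_k},y^k)-f(z^0)-t_k\nu(y^0).$$
*Then $\Delta_k/t_k^2$ is bounded below. If it is also bounded above, then along a subsequence $(y^k-y^0)/t_k\to\bar y\in\Gamma^*$ and $\lim2\Delta_k/t_k^2\ge Q(y^0,\bar y)$.*

*Proof* Put $z^k=(x_{t_k},y^k)$. For $\lambda\in\Lambda^2$ we have $f(z^k)\ge L(z^k,\lambda)$, so
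$$2\Delta_k\ge\langle z^k-z^0,\nabla^2L(z^0,\lambda)(z^k-z^0)\rangle+o(|z^k-z^0|^2).\tag{9}$$
Suppose that $\Delta_k\le ct_k^2$, and let $s_k=|y^k-y^0|$. If $s_k/t_k\to\infty$ along a subsequence, we may assume $(y^k-y^0)/s_k\to d\ne0$. First-order expansions of $h_i$ and $f$ give $d\in D$. Dividing (9) by $s_k^2$ then contradicts $SSOSC_{\bar x}$.

Hence $(y^k-y^0)/t_k$ is bounded. First-order expansions show that each limit point $\bar y$ lies in $\Gamma^*$. Dividing (9) by $t_k^2$ gives $\liminf2\Delta_k/t_k^2\ge Q(y^0,\bar y)>-\infty$ along the corresponding subsequence. This proves the second assertion. It also excludes subsequences with $\Delta_k/t_k^2\to-\infty$. □

Let $\omega(x^0,\bar x)$ be the set of minimizers of $\nu$ on $\omega(x^0)$. The classical formulas are
$$\varphi'(x^0;\bar x)=\min_{y^0\in\omega(x^0)}\min_{\bar y\in\Gamma}\langle\nabla f(z^0),\bar z\rangle=\min_{y^0\in\omega(x^0)}\max_{\lambda\in\Lambda}\langle\nabla_xL(z^0,\lambda),\bar x\rangle,\tag{10}$$
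$$\varphi''(x^0;\bar x)=\min_{y^0\in\omega(x^0,\bar x)}\ \min_{\bar y\in\Gamma^*}\ \sup_{\lambda\in\Lambda^2}\langle\bar z,\nabla^2L(z^0,\lambda)\bar z\rangle.\tag{11}$$
When we say that such a formula *holds*, we mean that the derivative exists, is finite and has the stated value.

**Theorem 4.1** *Assume (A), and let $SSOSC_{\bar x}$ hold at all points $(x^0,y^0)$ with $y^0\in\omega(x^0)$.*

1. *If $VC_{\bar x}$ holds at these points, then (10) holds and $D^2_+\varphi>-\infty$.*
2. *If $VC^2_{\bar x}$ holds at these points, then (10) and (11) hold.*

*Proof* (1) Let $y^0\in\omega(x^0)$. The face $\Gamma^*$ contains a minimal face $G$ of $\Gamma$. Take $y(t)$ from Definition 2.2. Then
$$\varphi(x_t)-\varphi(x^0)\le\langle\nabla f(z^0),(t\bar x,y(t)-y^0)\rangle+O(t^2+|y(t)-y^0|^2)=t\nu(y^0)+o(t).$$
So the upper limit of the first difference quotient is at most $\inf_{\omega(x^0)}\nu$.

Take any $t_k\downarrow0$ and $y^k\in\omega(x_{t_k})$. By (A), along a subsequence $y^k\to y^0\in F(x^0)$. The upper estimate gives $f(z^0)\le\varphi(x^0)$, so $y^0\in\omega(x^0)$. By Lemma 4.1,
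$$\varphi(x_{t_k})\ge\varphi(x^0)+t_k\nu(y^0)-ct_k^2.$$
Comparing the two estimates, we see that $y^0\in\omega(x^0,\bar x)$ and that the difference quotients tend to $\nu(y^0)$ along the subsequence. Since $t_k$ was arbitrary, (10) holds and $D^2_+\varphi>-\infty$.

(2) Let $y^0\in\omega(x^0,\bar x)$ and $\bar y\in\Gamma^*$ with $\Gamma^2(\bar y)\neq\varnothing$. Such pairs exist by Definition 3.1(a). The function $\Phi(\bar y,\cdot)$ attains its minimum over $\Gamma^2(\bar y)$ at every point of some minimal face $G$. Take $v(t)$ from Definition 3.1(b). Then $2\Phi(\bar y,v(t))\to Q(y^0,\bar y)$, and (8) gives $D^{+2}\varphi\le Q(y^0,\bar y)<\infty$. If $\Gamma^2(\bar y)=\varnothing$, the inequality $D^{+2}\varphi\le Q(y^0,\bar y)$ is trivial.

Now choose $t_k$ along which $D^2_+\varphi$ is attained. By part (1), we may assume that solutions $y^k$ converge to some $y^0\in\omega(x^0,\bar x)$. Lemma 4.1 yields $\bar y\in\Gamma^*$ with $D^2_+\varphi\ge Q(y^0,\bar y)$. This proves (11), including attainment of the minima. □

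The vertex conditions cannot be weakened. Fix the constraints and a point $y^0\in F(x^0)$. Call a $C^2$ objective $f$ *admissible* if (A) holds, $\omega(x^0)=\{y^0\}$, and $SSOSC_{\bar x}$ holds at $z^0$.

**Theorem 4.2** *Suppose that $\Gamma\ne\varnothing$ and that $d(y^0,F_t)$ is bounded for small $t\ge0$. Then:*

1. *formula (10) holds for all admissible objectives iff $VC_{\bar x}$ holds at $z^0$;*
2. *formulas (10) and (11) hold for all admissible objectives iff $VC^2_{\bar x}$ holds at $z^0$.*

The two preliminary assumptions are themselves necessary for (10) and (A), respectively.

*Proof* Sufficiency is Theorem 4.1. For necessity, let $\bar y\in\Gamma$ and $J\subset I^2(\bar y)$, and consider
$$f(x,y)=\Big|y-y^0-\frac{\langle x-x^0,\bar x\rangle}{|\bar x|^2}\,\bar y\Big|^2+\sum_{i\in J}\big(-h_i(x,y)\big).\tag{12}$$
On $F_t$ all terms are nonnegative, and the first equals $|y-y^0-t\bar y|^2$. Hence (A) holds, $\omega(x^0)=\{y^0\}$ and $\varphi(x^0)=0$. Also,
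$$\langle\nabla f(z^0),(\bar x,w)\rangle=-\sum_{i\in J}\ell_i(w),\qquad\Phi(\bar y,v)=-\sum_{i\in J}q_i(\bar y,v).$$
Thus $\nu(y^0)=0$ and $\bar y\in\Gamma^*$. If $\lambda$ is the indicator vector of $J$, then $L(\cdot,\lambda)$ is the first term in (12). So $\lambda\in\Lambda^2$, the matrix $\nabla^2_{yy}L(z^0,\lambda)$ is positive definite, and $f$ is admissible. Choose $y(t)\in\omega(x_t)$.

(1) Let $G=\{w:\ell_i(w)=0,\ i\in J\}$, with $J\subset I(z^0)$, be a minimal face of $\Gamma$. Take $\bar y\in G$ in (12). Formula (10) gives $\varphi(x_t)=o(t)$. Hence $y(t)-y^0=o(\sqrt t)$ and $h_i(x_t,y(t))=o(t)$ for $i\in J$. By Taylor's formula, $\ell_i(t^{-1}(y(t)-y^0))\to0$ for $i\in J$. Therefore $d(t^{-1}(y(t)-y^0),G)\to0$.

(2) For the objective just used, $\Gamma^*=G$. Finiteness of (11) thus gives Definition 3.1(a).

Next, let $\bar y\in\Gamma$, and let $G=\{v:q_i(\bar y,v)=0,\ i\in J\}$, with $J\subset I^2(\bar y)$, be a minimal face of $\Gamma^2(\bar y)$. For the corresponding objective (12) we have $Q(y^0,\bar y)=0$. Since $\varphi(x_t)\ge0$, formulas (10) and (11) give $\varphi(x_t)=o(t^2)$.

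Write $y(t)=y^0+t\bar y+t^2v(t)$. Then $tv(t)\to0$, and $h_i(x_t,y(t))=o(t^2)$ for $i\in J$. By (3), $q_i(\bar y,v(t))\to0$ for $i\in J$. Hence $d(v(t),G)\to0$, which is Definition 3.1(b). □

We can now prove the main result. Its third assertion also covers problems for which the vertex condition $VC^2_{\bar x}$ and formula (11) fail.

**Theorem 4.3** *Assume (A). Let $SSOSC_{\bar x}$ and $EB^\gamma_{\bar x}$, with $\gamma>1/2$, hold at all points $(x^0,y^0)$ with $y^0\in\omega(x^0)$. Then the following assertions are valid.*

1. *Formula (10) holds. If $\gamma\le2/3$, then*
$$\varphi(x_t)=\varphi(x^0)+t\varphi'(x^0;\bar x)+O(t^{\gamma/(1-\gamma)}).$$
2. *If $\gamma>2/3$, then formula (11) holds.*
3. *If the functions $h_i$ are of class $C^{3,1}$, then $\varphi''(x^0;\bar x)$ exists, is finite, and*
$$\varphi''(x^0;\bar x)=\inf_{y^0\in\omega(x^0,\bar x)}\ \inf_{\bar y\in\Gamma^*}\ \inf_{\bar v\in\widetilde\Gamma^2(\bar y)}2\Phi(\bar y,\bar v).\tag{13}$$

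*Proof* (1) By Theorem 2.1, $VC_{\bar x}$ holds at all these points. Theorem 4.1 gives (10) and a lower estimate $-ct^2$ for the remainder. For the upper estimate, take $y^0\in\omega(x^0,\bar x)$ and $\bar y\in\Gamma^*$. By (2), $d(y^0+t\bar y,F_t)=O(t^2+t^\beta)$, where $\beta=\gamma/(1-\gamma)\le2$. Evaluating $f$ at a nearest point of $F_t$ proves the claim.

(2) By Theorem 3.1, $VC^2_{\bar x}$ holds, so Theorem 4.1 applies.

(3) Let $V$ be the right side of (13). Theorem 3.2 and (8) give $D^{+2}\varphi\le V<\infty$. By Theorem 4.1, $D^2_+\varphi>-\infty$.

Choose $t_k$ along which $D^2_+\varphi$ is attained, and solutions $y^k\to y^0\in\omega(x^0,\bar x)$. In the notation of Lemma 4.1, $\Delta_k=O(t_k^2)$. Passing to a subsequence, we may assume that $w^k=(y^k-y^0)/t_k$ is bounded. Taylor's formula gives
$$\ell_i(w^k)\le ct_k\quad(i\in I(z^0)),\qquad\langle\nabla f(z^0),(\bar x,w^k)\rangle\le\nu(y^0)+ct_k.$$
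By Hoffman's lemma for the polyhedron $\Gamma^*$, we can write $w^k=\bar y^k+t_kv^k$ with $\bar y^k\in\Gamma^*$, where $\bar y^k$ and $v^k$ are bounded.

Apply Lemma 3.2 to the point $y^k=y^0+t_k\bar y^k+t_k^2v^k$. For large $k$ it gives $\bar v^k\in\widetilde\Gamma^2(\bar y^k)$ with $\bar v^k-v^k\to0$. By (8),
$$2\Delta_k/t_k^2=2\Phi(\bar y^k,v^k)+o(1)=2\Phi(\bar y^k,\bar v^k)+o(1)\ge V+o(1).$$
Thus $D^2_+\varphi\ge V$, and (13) follows. □

Lemma 2.1 and Theorem 4.3 show, in particular, that the uniform rank condition in [9, Theorem 4.2] can be omitted.

**Corollary 4.1** *Assume (A), and let $RMF_{\bar x}$ and $SSOSC_{\bar x}$ hold at all points $(x^0,y^0)$ with $y^0\in\omega(x^0)$. Then (10) and (11) hold.*

The following examples show that Theorem 4.3 is sharp. In each of them $x^0=0$, $\bar x=1$, $\omega(0)=\{0\}$, and (A) holds.

**Example 4.1** Take the constraints of Example 2.1 and $f=-y$. Then $\varphi(t)=\theta(t)$ for $t\ge0$. We have $\Lambda\ne\varnothing$ and $D=\{0\}$, so $SSOSC_{\bar x}$ holds. The right side of (10) is zero. For $b>1$, the right side of (11) is also zero.

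- For $\theta(x)=x$, the data are polynomial, $\gamma=1/2$ and $\varphi'(0;1)=1$. So (10) fails.
- For $\theta(x)=x^2$, the data are polynomial, $\gamma=2/3$ and $\varphi''(0;1)=2$. So (11) fails. Here $\Gamma^*=\{0\}$ and $\widetilde\Gamma^2(0)=\,]-\infty,-1]$, and (13) gives the correct value.
- For $\theta(x)=|x|^b(2+\sin\ln|x|)$, $\theta(0)=0$, with $1<b\le2$, the data are $C^2$ and $\gamma/(1-\gamma)=b$. So the remainder in Theorem 4.3(1) is attained for every $\gamma\in\,]1/2,2/3]$. For $b=2$ we get $D^2_+\varphi=2$ and $D^{+2}\varphi=6$.

**Example 4.2** Let $f=-y$, $h_1=y$ and $h_2=x^3-y^2$. Again $SSOSC_{\bar x}$ holds. Suppose that $e=y+t^{3/2}>0$, so that $e=d(y,F_t)$. If $y\le0$, then $r\ge t^3-y^2\ge e^2$. If $y>0$, then $e\le r+(r+r^2)^{1/2}$. Thus $EB^{1/2}_{\bar x}$ holds. However, $\varphi(t)=t^{3/2}$ has no finite second derivative. So Theorem 4.3(3) fails at $\gamma=1/2$, even for polynomial data.

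**Example 4.3** Let $m=2$ and $f=y_1^2-y_2$. Put $\sigma(x)=(2+\sin\ln|x|)/3$ and $\eta(x)=|x|^{7/2}\sigma(x)$, with $\eta(0)=0$. Consider the $C^3$ constraints
$$-y_1\le0,\qquad y_2\le0,\qquad xy_2+x^3-y_1^2\le0,\qquad y_1(y_2+x^2)-\eta(x)\le0.$$
The multiplier $(0,1,0,0)$ shows that $SSOSC_{\bar x}$ holds. For $t>0$, the set $F_t$ is given by $y_1\ge0$ and $y_2\le-t^2+\psi$, where
$$\psi=\min\{t^2,\ y_1^2/t,\ \eta(t)/y_1\}$$
and $\eta(t)/0=+\infty$.

We check $EB^{4/7}_{\bar x}$. Replacing a negative $y_1$ by zero changes the point and the residual by $O(r)$, so assume $y_1\ge0$. Let $e=y_2+t^2-\psi>0$; then $d(y,F_t)\le e$. If $e\ge2t^2$, then $r\ge y_2\ge e/2$. Otherwise, according to which term defines $\psi$, we have $r\ge e$, $r\ge te$ or $r\ge y_1e$. In the last case $y_1\ge\eta(t)/t^2\ge t^{3/2}/3$. In all three cases, $r\ge t^{3/2}e/3\ge ce^{7/4}$.

The maximum of $\psi$ over $y_1\ge0$ is $t^2\sigma(t)^{2/3}$, attained at $y_1=t^{3/2}\sigma(t)^{1/3}$. Hence
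$$\varphi(t)=t^2\big(1-\sigma(t)^{2/3}\big)+O(t^3),$$
and $\varphi''(0;1)$ does not exist. So $C^{3,1}$ cannot be replaced by $C^3$ in Theorem 4.3(3).

If the fourth constraint is deleted, the data become polynomial and Theorem 4.3(3) applies. The innermost infimum in (13) then equals $2$ at $\bar y=0$, and $2\bar y_1^2$ at $\bar y=(\bar y_1,0)$ with $\bar y_1>0$. Thus, unlike the minimum in (11), the infimum in (13) need not be attained.

## 5 Conclusions

We have studied $C^2$ programs with uniformly bounded solutions that satisfy $SSOSC_{\bar x}$. For this class, the vertex conditions describe exactly those constraint systems for which the classical derivative formulas hold for all admissible objectives. A directional error bound of order greater than $1/2$ ensures the first-order formula, and one of order greater than $2/3$ ensures the second-order formula. These results contain Theorems 4.1 and 4.2 of [9], and they apply to systems that have no linear error bound.

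For $C^{3,1}$ constraints, every order greater than $1/2$ yields a finite second directional derivative, given by (13). The examples show that neither threshold can be included, and that $C^3$ constraints are not enough for this last conclusion.
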